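# Coding Gain versus Tolerance to Random Disconnections in Dynamic Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic coded distributed computing (CDC) scheme of Li, Cheng, and Wu has the best possible worst-case disconnection tolerance, but at fixed replication it survives only a bounded number of random disconnections. We determine how far this can be improved with one-shot Shuffle. We consider $K\to\infty$ initial workers with equal uncoded caches and a fixed integer replication level $t$. Each disconnects independently with probability $p$, and the connected initial workers must still hold every file with high probability. If $Kp^s\to\infty$ and $Kp^{s+1}\to0$ for an integer $1\le s<t$, the optimal limiting one-shot load over all placements is exactly $1/(t-s)$, or $1/(t-s+1)$ when new clusters arrive. At the limiting load of the multi-cluster Li–Cheng–Wu scheme, the tolerance can therefore be raised to order $\sqrt K$, and no one-shot scheme goes further. With arrivals, the best limiting one-shot survival probability at that load and $p=x/\sqrt K$ is $e^{-x^2/2}$. For arbitrary, possibly nonlinear, Shuffle schemes, we prove that unbounded tolerance costs a constant factor (depending on $t$) in load, and that the coding gain is at most $t/2+2$ when $Kp^{t-1}\to\infty$.

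## I. Introduction

In MapReduce, workers compute intermediate values (IVs) from their stored files and exchange them in a Shuffle phase. Coded distributed computing (CDC) [2] stores each file at $t$ workers and divides the Shuffle traffic by $t$ through coded multicasting, following the Maddah-Ali–Niesen (MN) caching scheme [3]. Li, Cheng, and Wu [1] extended CDC to systems in which workers disconnect and new clusters arrive while surviving caches are preserved. Their Cartesian product placement tolerates any number of disconnections below the total replication level. No placement has a better worst-case guarantee.

The worst case, however, does not distinguish between placements with $t$ copies of each file. Random disconnections do. If $K$ workers form disjoint groups of $t$ identical workers, about $K^{1-1/t}$ of them must disconnect before a file is lost, but little coding is possible. The MN and Cartesian product placements have large coding gains and lose a file after $O(1)$ random disconnections. This paper asks what lies between these extremes.

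Two features make a converse difficult. First, files may have different numbers of copies and batches may have different sizes, so counting replica sets does not determine the probability of a loss. Second, the standard converse (Lemma 1 below) depends only on the number of copies of each file, so it cannot detect any cost of reliability.

We first show that a reliable placement puts almost all files on a sparse family of replica sets, and then bound the coding gain that such a family supports. All results assume equal uncoded initial caches and fixed $t$, and only copies at initial workers count toward survival. The contributions are as follows.

- We give an *anchored* placement and a matching converse. Together they determine the optimal limiting one-shot load under $K^\alpha$ random disconnections, for all $0<\alpha<1-1/t$ apart from finitely many transition points.
- With arrivals, we determine the best limiting survival probability of one-shot schemes at each transition point, at the load that is optimal just below it.
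- We prove two converse bounds for all Shuffle schemes, which improve the standard converse by a constant factor for reliable placements. An example with $t=2$ shows that general schemes can beat the one-shot optimum. We do not determine the exact tradeoff for general schemes.

### A. Related Work

**CDC with unavailable workers.** Yan, Wigger, Yang, and Tang [4] found the optimal storage–communication tradeoff with stragglers for general functions. They require every file to survive every straggler set, so $t$ must exceed the number of stragglers. The paper [1] characterizes the feasible disconnection sets of its own placement, and its experiments observe file loss in a random baseline. We know of no earlier tradeoff between the Shuffle load and the probability of file loss.

**Replica placement.** Cidon et al. [5] observed that using many distinct replica sets, which they call *copysets*, makes data loss likely under simultaneous random failures. They trade this probability against the parallelism of repair. The idea of confining copies to a few fixed groups comes from that work, which has no Shuffle phase.

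**Coded caching and subpacketization.** Device-to-device delivery can be decomposed into one MN system per sender [6]. Our scheme replaces each sender by a group of workers. Subpacketization lower bounds for one-shot delivery appear in [7], [8], among others. Lemma 6 is an auxiliary bound of this kind, in the weighted form that we need. Lemma 4 uses the notion of a spread measure (see [9]) with a standard second-moment argument.

### B. Notation

Write $[n]=\{1,\ldots,n\}$. Limits are taken as $K\to\infty$ along an infinite set of integers, with $t$ fixed. A set of bits also denotes the corresponding random vector.

### C. Paper Organization

Section II gives the model and Section III the results. Sections IV and V contain a numerical comparison and an example. Section VI describes the scheme, and Section VII concludes. The appendices contain the remaining proofs.

## II. System Model

### A. Problem Formulation

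We use the model of [1] with a common cache ratio in the initial clusters. Our $K$ and $t$ are its $K_0$ and $t_0$.

There are $N$ files and $K$ initial workers, each caching $tN/K$ files, where $t\ge2$ is an integer. The *copyset* $\mathcal T_n\subseteq[K]$ is the nonempty set of initial workers caching file $n$. The numbers $r_n=|\mathcal T_n|$ may differ, and their average is $t$. Worker $k$ has one Reduce function and needs the IVs $v_{k,n}$, $n\in[N]$. The IVs are independent uniform $T$-bit strings. Both $N$ and $T$ may depend arbitrarily on $K$.

**Map Phase:** Each worker computes all IVs of its cached files. A bit of $v_{k,n}$ is *requested*, with *requester* $k$, if $k\notin\mathcal T_n$.

**Dynamic Cluster Update:** New clusters may arrive. Each stores every file at least once and initially has no Reduce function. Put $\iota=1$ if a cluster arrives and $\iota=0$ otherwise. Our converses hold even if an arriving worker stores all files.

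Every worker disconnects independently with probability $p=p(K)$. Let $\mathcal D\subseteq[K]$ be the set of disconnected initial workers. Their functions are reassigned, and all surviving caches and assignments are kept.

**Shuffle and Reduce Phases:** Each connected worker broadcasts a function of its local IVs. Each must then recover its required IVs without error.

**Definition 1 (Survival probability).** The set $\mathcal D$ is *feasible* if it contains no copyset. The survival probability is $\Pi=\Pr\{\mathcal D\text{ is feasible}\}$.

Only initial copies count, because the initial placement is chosen before it is known whether a cluster will arrive. Remark 1 discusses this choice.

**Definition 2 (Communication load).** The load $L$ is the number of bits sent when no worker disconnects, divided by $NKT$. The *coding gain* is $1/L$. A scheme is *one-shot* if every transmitted bit is an XOR of IV bits, and every requested bit is decoded from one transmitted bit whose other terms the requester caches.

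This is the class $\Omega$ of [1]. A *design* is a sequence of placements and Shuffle schemes indexed by $K$. Proposition 2 shows that, when $p\to0$, our limiting bounds for one-shot designs and our general converses also hold for the average load after a feasible disconnection.

### B. Preliminaries

**Lemma 1 (Standard converse [2], [10]).** Every scheme satisfies
$$L\ge\frac1N\sum_{n=1}^N\frac{1-r_n/K}{r_n+\iota}.$$

For $\iota=0$ this is the bound of [2], restated as [1, Lemma 1]. For $\iota=1$ it is the acyclic index coding bound averaged over worker orderings [10]. It gives $L\ge1/(t+\iota)-o(1)$, which the MN placement attains.

**Lemma 2 (Shearer's inequality [11]).** Let $E$ be a finite set of random variables. If an independently chosen random subset $E'$ contains each member with probability at least $\theta$, then $\mathbb E\,H(E'\mid Y)\ge\theta H(E\mid Y)$. In particular, if subsets $E_i$ cover each member at least $m$ times, then $\sum_iH(E_i\mid Y)\ge mH(E\mid Y)$.

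**Lemma 3 (Janson's inequality [12]).** The probability that $\mathcal D$ contains no member of a set family $\mathcal A$ is at most
$$\exp\Big(-\sum_{A\in\mathcal A}p^{|A|}+\sum_{A\ne B\in\mathcal A,\ A\cap B\neq\emptyset}p^{|A\cup B|}\Big).$$

## III. Main Results

**Theorem 1 (Anchored placement).** Let $1\le s\le t-1$ and $K>t$. For suitable $N$, there is an initial placement, independent of future arrivals, with
$$\Pi\ge(1-p^{s+1})^{K/(s+1)}-(2s+1)p^{s+1}.\tag{1}$$
It has a one-shot scheme of load $(1-t/K)/(t-s)$ without arrivals, and one of load at most $(1+O(1/K))/(t-s+1)$ with arrivals.

*Proof:* See Section VI. ∎

**Theorem 2 (One-shot converse).** Let $1\le s\le t-1$ and $Kp^s\to\infty$. Every one-shot design with $\liminf\Pi>0$ satisfies
$$\liminf L\ge\frac1{t-s+\iota}.$$
If $Kp^t\to\infty$, then $\Pi\to0$ for every placement.

*Proof:* See Appendix A. ∎

These bounds match whenever $Kp^s\to\infty$ and $Kp^{s+1}\to0$. In terms of the expected number $Kp$ of disconnections, they give the following.

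**Corollary 1 (Exact one-shot tradeoff).** Let $Kp=K^\alpha$, where $0<\alpha<1-1/t$ and $1/(1-\alpha)$ is not an integer. The largest limiting coding gain of a one-shot design with $\Pi\to1$ is
$$t+\iota-\Big\lfloor\frac1{1-\alpha}\Big\rfloor .$$

With arrivals, even the constant in the exponent of (1) is optimal.

**Theorem 3 (Transition points).** Let $\iota=1$, $1\le s\le t-1$, and $Kp^{s+1}\to\lambda\in(0,\infty)$. Every one-shot design with $\limsup L\le1/(t-s+1)$ satisfies
$$\limsup\Pi\le e^{-\lambda/(s+1)},$$
and the anchored placement attains equality.

*Proof:* See Appendix B. ∎

We now compare with [1]. By [1, Corollary 1], its load is $(1-t/K)/(t-1+\iota)$ whenever there are at least two clusters in total. By [1, Proposition 1], its initial workers keep every file if and only if some initial cluster $c$ loses fewer than $t_c$ of its $t_cK/t$ workers. Hence its survival probability tends to zero as soon as $Kp\to\infty$. Theorems 1 and 3 with $s=1$, together with Theorem 2, show how much better one can do.

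**Corollary 2 (Tolerance at the load of [1]).** Consider one-shot designs with $\limsup L\le1/(t-1+\iota)$.

1. If $Kp=o(\sqrt K)$, some such design has $\Pi\to1$.
2. If $Kp/\sqrt K\to\infty$, every such design has $\Pi\to0$.
3. If $\iota=1$ and $Kp/\sqrt K\to x\in(0,\infty)$, the best limit of $\Pi$ is $e^{-x^2/2}$.

The next theorem allows arbitrary encoders and decoders.

**Theorem 4 (General converse).** Consider any design with $\liminf\Pi>0$.

(a) If $Kp\to\infty$, then
$$\liminf L\ge\frac{1+c_t}{t+\iota},\qquad c_t=4^{-t-2}(t+2)^{-3}.$$

(b) If $Kp^{t-1}\to\infty$, then
$$\liminf L\ge\frac{2t+1}{(t+\iota)(t+2)+t-1}\ge\frac2{t+4}.$$

*Proof:* See Appendix C. ∎

Thus no design that approaches the classical optimum $1/(t+\iota)$ survives an unbounded number of random disconnections. In the regime of (b), about half of the classical gain is lost for large $t$.

The one-shot assumption cannot be dropped from Theorem 2.

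**Proposition 1 (Beyond one-shot delivery).** Let $t=2$, $\iota=0$, and $K=q^2$ with $q\ge3$. There is a linear design with $\Pi\ge1-K^{3/2}p^2$ and $L\le3/4+O(1/q)$.

*Proof:* See Appendix D. ∎

For these parameters, with $Kp\to\infty$ and $Kp=o(K^{1/4})$, the optimal limiting one-shot load is $1$. The general optimum lies in $[5/9,\,3/4]$.

**Remark 1.** Suppose instead that a cluster of $K$ workers with replication level $s+1$ is certain to arrive, that $s+1$ divides $K$, and that its copies count toward survival. The initial workers can then use the MN placement. The new workers can form disjoint groups of size $s+1$, each holding an equal share of every batch. This gives limiting gain $t+1$ with loss probability at most $Kp^{s+1}$. By Theorem 2, if the preserved placement had to be reliable by itself, no amount of arriving storage raises the one-shot gain above $t-s+1$.

## IV. Numerical Results

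The table gives loads and survival probabilities for $K=600$, $t=3$, and no arrivals. The three rows evaluate $\Pr\{|\mathcal D|\le2\}$, $1-(1-(1-p)^{200})^3$, and the lower bound $(1-p^2)^{300}$ from Section V.

| Placement | $L$ | $p=0.01$ | $p=0.02$ | $p=0.05$ |
|---|---|---|---|---|
| MN [2] | 0.3317 | 0.061 | $4.8\times10^{-4}$ | $2.3\times10^{-11}$ |
| Cartesian, three clusters [1] | 0.4975 | 0.350 | 0.052 | $1.1\times10^{-4}$ |
| Anchored, $s=1$ | 0.4975 | $\ge0.970$ | $\ge0.886$ | $\ge0.471$ |

## V. Illustrative Example

Let $t=3$, $s=1$, and $K$ be even. Split the workers into $K/2$ pairs, called *anchors*. For each anchor $\Gamma$ and each worker $b\notin\Gamma$, store a file $(\Gamma,b)$ at $\Gamma\cup\{b\}$. A file can be lost only if a whole anchor disconnects, so $\Pi\ge(1-p^2)^{K/2}$.

For each pair $\{a,b\}$ disjoint from $\Gamma$, one member of $\Gamma$ sends
$$v_{a,(\Gamma,b)}\oplus v_{b,(\Gamma,a)}.$$
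Workers $a$ and $b$ each cache one term and need the other. The load is $(1-3/K)/2$, the same as that of [1] with three clusters. The anchor supplies both the reliability and the sender, while the third copy supplies the side information.

## VI. General Achievable Scheme

### A. File Placement

Put $u=t-s$. Choose a permutation $\pi$ of $[K]$ with one cycle of length between $s+1$ and $2s+1$, and with all other cycles of length $s+1$. Define the anchors
$$\Gamma_j=\{j,\pi(j),\ldots,\pi^s(j)\},\qquad j\in[K].$$
Divide the files into $F=K\binom{K-s-1}{u-1}$ equal batches $(j,\mathcal B)$, where $j\in[K]$ and $\mathcal B$ is a $(u-1)$-subset of $[K]\setminus\Gamma_j$. Store batch $(j,\mathcal B)$ at $\Gamma_j\cup\mathcal B$.

Each worker lies in $\Gamma_j$ for exactly $s+1$ indices $j$. It therefore caches the fraction
$$\frac{s+1}K+\frac{K-s-1}K\cdot\frac{u-1}{K-s-1}=\frac tK$$
of the files. The exceptional cycle gives at most $2s+1$ distinct anchors. The other cycles give at most $K/(s+1)$ pairwise disjoint anchors. Every copyset contains an anchor, so (1) follows.

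Arriving clusters receive files by the Cartesian product rule of [1]. Every batch is divided equally among the rows of the new cluster's placement array. The files of one row form a *slice*. Each slice contains an equal share of every batch and is cached in full by some arriving worker. No initial cache changes.

### B. Delivery

Let the *packet* $V_k(j,\mathcal B)$ consist of the IVs of function $k$ from batch $(j,\mathcal B)$.

*Case 1: No arrivals.* For each $j$ and each $u$-subset $\mathcal S\subseteq[K]\setminus\Gamma_j$, a member of $\Gamma_j$ sends
$$\bigoplus_{k\in\mathcal S}V_k(j,\mathcal S\setminus\{k\}).$$
Each $k\in\mathcal S$ caches all terms except its own. Every requested packet occurs in exactly one message, and each message contains $u$ packets. Hence $L=(1-t/K)/u$.

*Case 2: Arrivals.* Treat separately each slice of the first arriving cluster. For a $(u+1)$-subset $\mathcal S\subseteq[K]$ and $k\in\mathcal S$, let $Y_{k,\mathcal S}$ concatenate this slice's shares of the packets $V_k(j,\mathcal B)$ with $\{j\}\cup\mathcal B=\mathcal S\setminus\{k\}$. There are at most $u$ such packets, and we pad with zeros to the length of $u$ shares.

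An arriving worker caching the slice sends $\bigoplus_{k\in\mathcal S}Y_{k,\mathcal S}$. Each member of $\mathcal S$ caches all terms other than its own, and every requested packet occurs. Thus
$$L\le\frac{u\binom K{u+1}}{KF}=\frac{1+O(1/K)}{u+1}.$$
This completes the proof of Theorem 1.

### C. Reduce Function Reassignment

Let $L_{\mathcal D}$ denote the load after disconnections and reassignment, again normalized by $NKT$.

**Proposition 2 (Load after disconnections).** Fix a placement.

(a) Any scheme for a feasible $\mathcal D$, with any reassignment, yields a scheme without disconnections that has $L\le L_{\mathcal D}+|\mathcal D|/K$. It is one-shot if the given scheme is.

(b) Any one-shot scheme of load $L$ yields one-shot schemes with $\mathbb E[L_{\mathcal D}\mid\mathcal D\text{ feasible}]\le L+2p/\Pi$, for any reassignment rule.

*Proof:* For (a), run the given scheme and send the IVs requested by the workers in $\mathcal D$ uncoded. For (b), keep the messages of connected senders. Send uncoded the IVs of abandoned functions, and every requested bit whose sender disconnected. Each IV bit falls in one of these two classes with probability at most $2p$. Feasibility guarantees that a connected worker can send it. ∎

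Since $\mathbb E[|\mathcal D|/K\mid\mathcal D\text{ feasible}]\le p/\Pi$, both corrections vanish when $p\to0$ and $\liminf\Pi>0$.

## VII. Conclusion

For equal initial caches and fixed replication, we determined the limiting one-shot coding gain that is compatible with the initial workers surviving random disconnections. Giving up $s$ units of gain buys tolerance of order $K^{s/(s+1)}$, and no more. The multi-cluster scheme of [1] gives up one unit and has bounded tolerance, whereas the anchored placement reaches order $\sqrt K$ at the same limiting load. Some loss of gain is unavoidable for all Shuffle schemes. The exact tradeoff for general schemes, the constant at the transition points without arrivals, and the cases of growing $t$ or unequal caches remain open.

## Appendix A: Proof of Theorem 2

### 1) Reliable placements are sparse

Fix $r$ and $\eta>0$. Let $\nu(A)$ be the fraction of the $N$ files with $r_n=r$ and $A\subseteq\mathcal T_n$. Call a nonempty set $A$ *heavy* if $\nu(A)\ge\eta p^{|A|}$. We have $\sum_A\nu(A)\le2^r$, and $\nu(A)\le t/K$ for nonempty $A$. Hence
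$$\#\{\text{heavy }j\text{-sets}\}\le\frac{2^r}{\eta p^j},\quad\text{and there are none if }\eta p^j>\frac tK.\tag{2}$$

**Lemma 4.** At most $2^r\eta N/\Pi$ files have $r$ copies and a copyset with no heavy subset.

*Proof:* Let $\mathcal N$ be the set of these files, and suppose $\beta=|\mathcal N|/N>0$. Put
$$Y=\frac1N\sum_{n\in\mathcal N}p^{-r}\,\mathbf 1\{\mathcal T_n\subseteq\mathcal D\}.$$
Then $\mathbb EY=\beta$, and
$$\operatorname{Var}Y=\frac1{N^2}\sum_{n,n'\in\mathcal N}\big(p^{-|\mathcal T_n\cap\mathcal T_{n'}|}-1\big)\le\frac1N\sum_{n\in\mathcal N}\ \sum_{\emptyset\ne A\subseteq\mathcal T_n}\nu(A)p^{-|A|}\le2^r\eta\beta .$$
By Chebyshev's inequality, $\Pi\le\Pr\{Y=0\}\le2^r\eta/\beta$. ∎

**Lemma 5.** Suppose $s\ge1$, $Kp^s\to\infty$, and $\liminf\Pi>0$. For each fixed $r$, there is a family $\mathcal F_r$ of $r$-sets containing the copysets of all but $o(N)$ files with $r$ copies. For large $K$ it is empty if $r\le s$, and $|\mathcal F_r|=o(K^{r-s+1})$ if $r>s$.

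*Proof:* Put $\omega=Kp^s$ and $\eta=\omega^{-1/2}$. Let $\mathcal F_r$ consist of the $r$-sets with a heavy subset. Lemma 4 bounds the number of omitted files by $o(N)$.

Since $\eta p^s=\sqrt\omega/K$, (2) excludes heavy sets of size at most $s$ for large $K$. For $j>s$ we have $1<j/s\le j-s+1$, so the number of heavy $j$-sets is at most
$$2^r\sqrt\omega\,(K/\omega)^{j/s}\le2^rK^{j-s+1}/\sqrt\omega .$$
Each lies in at most $K^{r-j}$ sets of size $r$. Summing over $j$ proves the claim. ∎

Suppose $Kp^t\to\infty$ and $\Pi$ is bounded away from zero along a subsequence. By Lemma 5, all but $o(N)$ files then have at least $t+1$ copies. This contradicts the average $t$ and proves the last statement of Theorem 2.

### 2) Multicasts need many copysets

A *clique of order $g$* is a list of $g$ requested bits with distinct requesters $k_1,\ldots,k_g$, such that each requester caches the files of the other $g-1$ bits. It is *local* if some initial worker $k_0$ caches all $g$ files.

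**Lemma 6.** For fixed $g$, $r$, and $0<\beta\le1$, there is $\delta=\delta(t,g,r,\beta)>0$ with the following property. Let $\mathcal F$ be a family of $r$-sets. Suppose there are at least $\beta NKT$ pairwise disjoint cliques of order $g$ whose last bits belong to files with copysets in $\mathcal F$. Then $|\mathcal F|\ge\delta K^{g-1}$. If the cliques are local, then $|\mathcal F|\ge\delta K^g$.

*Proof:* Put $\bar r=4t/\beta$. At most $\beta N/4$ files have more than $\bar r$ copies. Discard the cliques that use these files, of which there are at most $\beta NKT/4$.

The *type* of a clique is $(k_1,\ldots,k_g)$. In the local case, choose $k_0$ for each clique and use $(k_0,k_1,\ldots,k_g)$ instead. A *line* is the set of types obtained by varying one coordinate $i\in[g]$ and fixing the tuple $\mathbf a$ of the other coordinates.

Let $N(\mathbf a)$ count the files that have at most $\bar r$ copies and are cached by all workers in $\mathbf a$. Then $\sum_{\mathbf a}N(\mathbf a)\le\bar r^gN$. Each type on the line has at most $N(\mathbf a)T$ cliques, because their $i$-th bits are distinct, belong to one function, and come from these files.

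Put $\kappa=\beta/(4g\bar r^g)$. While some line has at least one and at most $\kappa K$ occupied types, discard all cliques on it. Each line is emptied at most once, so this discards at most
$$g\,\kappa K\,\bar r^gNT=\beta NKT/4$$
cliques. At least $\beta NKT/2$ cliques remain, and every occupied line now has more than $\kappa K$ occupied types.

Start from any occupied type and vary coordinates $1,\ldots,g-1$ in turn. This produces at least $(\kappa K)^{g-1}$ distinct tuples $(k_1,\ldots,k_{g-1})$, all with the same $k_0$ in the local case. A worker caches $tNT$ IV bits, so in the local case at least $\beta K/(2t)$ values of $k_0$ occur.

The entries of each resulting tuple $(k_1,\ldots,k_{g-1})$ or $(k_0,\ldots,k_{g-1})$ lie in the copyset of a last bit. A member of $\mathcal F$ accounts for at most $r^g$ tuples. Both bounds follow. ∎

### 3) The load

Assign each requested bit to one transmitted bit from which it is decoded. The bits assigned to one transmitted bit form a clique, which is local if $\iota=0$. These cliques are disjoint.

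For an IV bit $b$, let $r(b)$ be the number of copies of its file. If $b$ is requested, let $g(b)\le r(b)+1$ be the order of its clique. Then
$$L\ge\frac1{NKT}\sum_{b\text{ requested}}\frac1{g(b)}.\tag{3}$$

Call $b$ *exceptional* if it is not requested, or if $r(b)\le2t$ and $g(b)>r(b)-s+\iota$. We claim that there are $o(NKT)$ exceptional bits. Only $tNT$ bits are not requested, and Lemma 5 handles the bits with $r(b)\le s$. So if the claim failed, there would be fixed $r>s$ and $g\ge r-s+\iota+1$ such that, along a subsequence, $\Omega(NKT)$ cliques of order $g$ contain a bit with copyset in $\mathcal F_r$. Listing that bit last, Lemma 6 gives
$$|\mathcal F_r|=\Omega(K^{g-\iota})=\Omega(K^{r-s+1}),$$
which contradicts Lemma 5.

Put $G=t-s+\iota\le t$ and $\ell(r)=(G+t-r)/G^2$. Every nonexceptional bit satisfies
$$1/g(b)\ge\ell(r(b)).\tag{4}$$
Indeed, if $r\le2t$, then $1/g\ge(2G-g)/G^2\ge\ell(r)$. If $r>2t$, then $\ell(r)\le-1/G^2$.

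The average of $\ell(r(b))$ over all $NKT$ bits is $1/G$, and $\ell$ is bounded above. Hence (3) and (4) give $L\ge1/G-o(1)$. ∎

## Appendix B: Proof of Theorem 3

Achievability follows from (1). For the converse, pass to a subsequence on which $\Pi\to\Pi_0=\limsup\Pi$, and assume $\Pi_0>0$. Put $G=t-s+1\ge2$. Since $Kp^s\to\infty$, Appendix A applies.

Fix a small $\eta>0$ and take $K$ large. The constants in $O(\eta)$ depend only on $t$ and $\Pi_0$. Those in $O_\eta(\cdot)$ may also depend on $\eta$ and $\lambda$.

*Step 1: Almost all cliques have order $G$.* Unless $(r(b),g(b))=(t,G)$, the slack in (4) is at least a positive constant. Since $\limsup L\le1/G$, all but $o(NKT)$ bits have $(r(b),g(b))=(t,G)$. In particular, all but $o(N)$ files have $t$ copies. Lemma 6 with $\beta=\eta/(2G)$ now gives $\delta>0$ such that

> $(\ast)$ any family of fewer than $\delta K^{t-s}$ sets of size $t$ contains the copysets of at most $\eta N$ files.

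*Step 2: Almost every copyset contains an anchor.* Consider the heavy sets for $r=t$. By (2), none has size at most $s$. For $j\ge s+2$, there are $O_\eta(K^{j/(s+1)})=o(K^{j-s})$ heavy $j$-sets, and they lie in $o(K^{t-s})$ sets of size $t$. There are $O_\eta(K)$ heavy $(s+1)$-sets.

Call a heavy $(s+1)$-set an *anchor* if it lies in at least $\delta'K^{t-s-1}$ distinct copysets of size $t$. Choose the constant $\delta'>0$ so small that fewer than $\delta K^{t-s}$ copysets of size $t$ contain a heavy set that is not an anchor. By $(\ast)$ and Lemma 4, all but $O(\eta)N$ files have a copyset of size $t$ containing an anchor. Call these files *typical*.

For each worker $k$ we have $\sum_{A\ni k}\nu(A)\le2^tt/K$. Since $p^{s+1}\sim\lambda/K$, each worker lies in $O_\eta(1)$ anchors.

*Step 3: The anchors cover almost all workers.* Call a clique *regular* if it has order $G$, all its files are typical, and no two of its requesters lie in a common anchor.

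A clique violating the last condition contains a bit requested by some worker $k$ and cached by one of the $O_\eta(1)$ workers sharing an anchor with $k$. There are only $O_\eta(NT)$ such bits. Hence all but $O(\eta)NKT$ bits lie in regular cliques.

Take a bit in a regular clique. Its copyset has size $t$. It contains the other $t-s$ requesters, and also an anchor of size $s+1$ that includes at most one of them. Therefore the copyset is the union of these two sets, and exactly one of those requesters lies in the anchor.

Let $\mathcal V$ be the set of workers in no anchor, and put $v=|\mathcal V|/K$. By the preceding paragraph, the members of this copyset in $\mathcal V$ are exactly the other requesters in $\mathcal V$, and there are at most $G-2$ of them. Let $f_i$ be the fraction of files with exactly $i$ copies in $\mathcal V$. It follows that
$$\sum_{i\ge G-1}f_i=O(\eta).\tag{5}$$

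There are $vf_iNKT$ bits whose function belongs to a worker in $\mathcal V$ and whose file has $i$ copies in $\mathcal V$. A regular clique containing one of them has exactly $i+1$ requesters in $\mathcal V$. It also has a requester outside $\mathcal V$, whose bit comes from a file with $i+1$ copies in $\mathcal V$. The cliques are disjoint and have $G$ bits each, so
$$Gf_{i+1}\ge vf_i-O(\eta).$$
Starting from (5) and inducting downward gives $v^{G-1-i}f_i=O(\eta)$ for $0\le i\le G-2$. Summing over these $i$ and using (5) again yields $v^{G-1}=O(\eta)$. There are at least $(1-v)K/(s+1)$ anchors.

*Step 4: Some anchor disconnects, and a file is lost with it.* There are $O_\eta(K)$ intersecting pairs of distinct anchors. They contribute $O_\eta(Kp^{s+2})=o(1)$ in Lemma 3. Thus
$$\Pr\{\mathcal D\text{ contains no anchor}\}\le\exp\Big(-\frac{(1-v)\lambda}{s+1}+o(1)\Big).$$

Condition on $\Gamma\subseteq\mathcal D$ for a given anchor $\Gamma$, and put $m=t-s-1$. If $m=0$, then $\Gamma$ is a copyset and a file is lost. Otherwise, at least $\delta'K^m$ sets of size $m$ extend $\Gamma$ to a copyset. By Chebyshev's inequality, the probability that $\mathcal D$ contains none of them is at most
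$$\frac1{\delta'}\sum_{j=1}^m\binom mj(Kp)^{-j}=o(1).$$
A union bound shows that $\mathcal D$ is feasible and contains an anchor with probability at most $O_\eta(K)\,p^{s+1}\cdot o(1)=o(1)$. Therefore
$$\Pi_0\le\exp\Big(-\frac{(1-O(\eta^{1/(G-1)}))\,\lambda}{s+1}\Big).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

In each part we choose a set $\mathcal I$ of requested bits from files with $t$ copies, and fix all other IV bits to zero. The scheme remains correct. Entropies and sizes are measured in units of $|\mathcal I|$ bits.

Let $X$ be the collection of all messages, and put $R=H(X)$ and $h=H(\mathcal I\mid X)=1-R$. Then $L\ge R|\mathcal I|/(NKT)$.

Let $C_k$ and $W_k$ be the bits of $\mathcal I$ that worker $k$ caches and requests, respectively. Define
$$Z_k=C_k\cup W_k,\qquad Z^U=\bigcup_{k\in U}Z_k,\qquad Z_A=\bigcap_{k\in A}Z_k,\qquad Z_\emptyset=\mathcal I .$$
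The *label* of a bit is its copyset together with its requester. It has $m=t+1$ members, and they are exactly the workers $k$ for which the bit lies in $Z_k$.

Decodability gives $H(Z_k\mid X,C_k)=0$. If $\iota=0$, the message of worker $k$ is a function of $C_k$, so $\sum_kI(C_k;X)\ge R$. Hence, in both cases,
$$\sum_kH(Z_k\mid X)=t-\sum_kI(C_k;X)\le t-(1-\iota)R.\tag{6}$$

### 1) Part (a)

Pass to a subsequence on which $L$ tends to its lower limit and the fraction of files with $t$ copies tends to some $\phi$. Steps 1–5 assume $\phi>0$.

*Step 1: Choice of $\mathcal I$.* Lemma 5 with $s=1$ gives $|\mathcal F_t|=o(K^t)$. Start with the requested bits whose copysets lie in $\mathcal F_t$. For each label $S$, count the bits with this label requested by each member of $S$. Let $y_S$ be the second smallest of these $m$ counts.

The bits with label $S$ contain $y_S$ disjoint local cliques of order $t$: take $k_0$ to be a member with the smallest count. Lemma 6 therefore gives $\sum_Sy_S=o(NKT)$.

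For each $S$, delete the bits with label $S$ requested by the two members with the smallest counts. The remaining set $\mathcal I$ has $(\phi-o(1))NKT$ bits. For each $m$-set $S$, at least two workers cache all of $Z_S$.

Let $U$ be a uniformly random subset of $[K]$. Put $\sigma=2^{-m}$, $\Delta=(t+\iota)R-1$, and
$$h_j=\mathbb E\sum_{|A|=j}H(Z_A\mid X,Z^U),\qquad0\le j\le m.$$
The right side of (6) equals $mh+\Delta$. Each bit lies in $\binom mj$ sets $Z_A$ with $|A|=j$, so Lemma 2 gives
$$h_j\ge\binom mjh_0.\tag{7}$$

*Step 2: A lower bound on $h_0$.* Give the workers independent uniform times in $[0,1]$, and let $U$ consist of those with time at most $1/2$. If $k$ has time $\theta$, each bit of $Z_k$ lies in $Z_j$ for some earlier $j$ with probability $1-(1-\theta)^t$. The chain rule in time order and Lemma 2 give
$$h-h_0=\mathbb E\,H(Z^U\mid X)\le\sum_kH(Z_k\mid X)\int_0^{1/2}(1-\theta)^t\,d\theta .$$
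The integral equals $(1-\sigma)/m$. By (6),
$$h_0\ge\sigma h-(1-\sigma)\Delta/m.\tag{8}$$

*Step 3: A lower bound on $h$.* Fix $U$. For $A\subseteq U$, let $Y_A$ consist of the bits whose labels meet $U$ exactly in $A$. These sets partition $\mathcal I$. List them by nonincreasing $|A|$.

Every set listed before $Y_A$ is contained in $Z^{U\setminus A}$. Moreover, $Z_A\subseteq Y_A\cup Z^{U\setminus A}$. The chain rule therefore gives
$$h\ge\sum_{A\subseteq U}H(Z_A\mid X,Z^{U\setminus A}).$$
Average over $U$. The map $(U,A)\mapsto(U\setminus A,A)$ is a bijection onto the pairs of disjoint sets, and $H(Z_A\mid X,Z^{U'})=0$ whenever $A$ meets $U'$. Together with (7), this yields
$$h\ge\sum_{j=0}^mh_j\ge(2^m-1)h_0+h_m.\tag{9}$$

*Step 4: A lower bound on $h_m$.* For a set $E$ of bits,
$$I(E;X\mid Z^U)=|E\setminus Z^U|-H(E\mid X,Z^U).$$
Because the bits are independent, this quantity is monotone in $E$ and superadditive on disjoint sets. The sets $Z_S$ with $|S|=m$ are disjoint, and each lies in at least two of the sets $C_k$. Hence
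$$2\sum_{|S|=m}I(Z_S;X\mid Z^U)\le\sum_kI(C_k;X\mid Z^U).$$
Each bit avoids $Z^U$ with probability $\sigma$. Taking expectations gives $2(\sigma-h_m)\le t\sigma-h_1$. By (7),
$$h_m\ge\sigma(1-t/2)+mh_0/2.\tag{10}$$

*Step 5: Combining the bounds.* From (9) and (10),
$$h\ge(2^m-1+m/2)h_0+\sigma(1-t/2).$$
Substitute (8) and multiply by $2/\sigma$. With $\Lambda=(2^m-1)(2^{m+1}-2+m)/m$, the result is
$$\Lambda\Delta\ge(m-2)h+2-t=1-(t-1)R.$$
Put $G_0=t+\iota$ and $\varepsilon=4^{-m}/G_0$. Since $\Lambda+1\le4^m$,
$$\frac1R\le G_0-\frac{1+\iota}{\Lambda+1}\le G_0-4^{-m},\qquad\text{so}\qquad G_0\lim L\ge\phi(1+\varepsilon).\tag{11}$$

*Step 6: Unequal numbers of copies.* For a positive integer $x$,
$$\frac1x=\frac1{G_0}-\frac{x-G_0}{G_0^2}+\frac{(x-G_0)^2}{xG_0^2},$$
and $(x-G_0)^2/x\ge1/(G_0+1)$ if $x\ne G_0$. Applying this to $x=r_n+\iota$ in Lemma 1 gives
$$G_0\lim L\ge1+\frac{1-\phi}{G_0(G_0+1)}.\tag{12}$$
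If $1-\phi\le\varepsilon/3$, then (11) gives $G_0\lim L\ge1+\varepsilon/3$. Otherwise (12) gives $G_0\lim L\ge1+\varepsilon/(3G_0(G_0+1))$. Both bounds are at least $1+c_t$. ∎

### 2) Part (b)

Apply Lemma 5 with $s=t-1$. Only $o(N)$ files have fewer than $t$ copies. Since the average is $t$, only $o(N)$ have more. Thus all but $o(N)$ files have copysets in $\mathcal F_t$, where $|\mathcal F_t|=o(K^2)$.

Call two workers *adjacent* if they lie in a common member of $\mathcal F_t$. There are $o(K^2)$ adjacent pairs. Let $\mathcal I$ consist of the requested bits whose copyset lies in $\mathcal F_t$ and contains no worker adjacent to the requester. Each ordered adjacent pair excludes at most $tNT/K$ bits, so $|\mathcal I|=(1-o(1))NKT$.

Now let $U$ omit each worker independently with probability $z$. Write $H_U(\cdot)=H(\cdot\mid X,Z^U)$, and define the polynomial $\varphi(z)=\mathbb E\,H_U(\mathcal I)$. Differentiating with respect to each worker's omission probability gives
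$$z\varphi'(z)=\mathbb E\sum_kH_U(Z_k),$$
$$z^2\varphi''(z)=\mathbb E\sum_k\sum_{j\ne k}I(Z_k;Z_j\mid X,Z^U)\ge\mathbb E\sum_k\sum_{j\ne k}H_U(Z_k\cap Z_j).$$
The factors $z$ and $z^2$ appear because the terms with $k\in U$ or $j\in U$ vanish.

Fix $k$. As $j$ ranges over the workers adjacent to $k$, the sets $C_k\cap C_j$ cover $C_k$ exactly $t-1$ times. By Lemma 2, these workers contribute at least $(t-1)H_U(C_k)=(t-1)H_U(Z_k)$.

For a nonadjacent worker $j\ne k$,
$$H_U(Z_k\cap Z_j)\ge H_U(W_k\cap C_j)+H_U(C_k\cap W_j\mid W_k).$$
By the choice of $\mathcal I$, the sets $W_k\cap C_j$ for these $j$ cover $W_k$ exactly $t$ times, and the sets $C_k\cap W_j$ cover $C_k$ once. These workers therefore contribute at least
$$tH_U(W_k)+H_U(C_k\mid W_k)=(t-1)H_U(W_k)+H_U(Z_k).$$
Summing over $k$ and using $\sum_kH_U(W_k)\ge H_U(\mathcal I)$ gives
$$z^2\varphi''\ge tz\varphi'+(t-1)\varphi .$$

Put $b=(t-1)/(t+2)$ and $a=t+1+b$, so that $b>0$ and $ab\le t-1$. Then
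$$\big(z^b(z\varphi'-a\varphi)\big)'=z^{b-1}\big(z^2\varphi''-tz\varphi'-ab\varphi\big)\ge0 .$$
The differentiated function vanishes at $z=0$, so $\varphi'(1)\ge a\varphi(1)$. By (6), $t-(1-\iota)R\ge a(1-R)$. Hence
$$R\ge\frac{1+b}{t+\iota+b}=\frac{2t+1}{(t+\iota)(t+2)+t-1}.$$
Since $L\ge(1-o(1))R$, part (b) follows. ∎

## Appendix D: Proof of Proposition 1

Index the workers by $[q]^2$. Store one file at each pair of workers in a common row or column. There are $N=q^2(q-1)$ files, and each worker caches $2N/K$ of them. A union bound gives $\Pi\ge1-K^{3/2}p^2$.

Call $v_{k,e}$ *far* if $k$ shares neither a row nor a column with either worker of the pair $e$. All but an $O(1/q)$ fraction of the IVs are far. Send the other requested IVs uncoded.

For distinct $a_0,a_1,a_2\in[q]$ and distinct $b_0,b_1,b_2\in[q]$, form the path
$$k_0=(a_0,b_0),\quad k_1=(a_1,b_0),\quad k_2=(a_1,b_1),\quad k_3=(a_2,b_1),\quad k_4=(a_2,b_2),$$
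with files $e_i=\{k_{i-1},k_i\}$. Associate with it the four far IVs
$$v_{k_3,e_1},\qquad v_{k_4,e_2},\qquad v_{k_0,e_3},\qquad v_{k_1,e_4}.$$
Each far IV is associated with exactly $4(q-2)$ paths: there are two positions for it, two orders of the endpoints of its file, and $q-2$ values of the remaining coordinate. Split it equally among these paths.

Let $x_1,\ldots,x_4$ be the pieces assigned to one path, in the order above. For $i=1,2,3$, worker $k_i$ sends $x_i\oplus x_{i+1}$, as in the cyclic code of index coding [13]. Every worker on the path caches at least one piece and so recovers all four. Three transmissions deliver four pieces, which gives $L\le3/4+O(1/q)$. ∎
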